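\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\mb}{\mathbb}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{\intercal}
\allowdisplaybreaks

\begin{document}
\title{Mean Field Game Systems with a Markovian Latent Process Observed by the Major Agent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Abstract}
A large trader may know the market regime and move the price, while small traders see only the price. We study the resulting game. A major agent observes a finite Markov chain and secretly controls the drift of a common process. Linear-quadratic minor agents filter the chain from that process and impact it through their mean field, so the filter is part of the equilibrium. We assume that the major agent's control cost is quadratic and matched to the noise, a matching which is automatic in dimension one, and that a Riccati equation of the minor population is solvable. There is no other restriction on the horizon, and none on the size of the major agent's costs. When these costs are affine in the physical states, with any smooth dependence on the population's beliefs, we prove that (i) a pure mean field Nash equilibrium exists under an observability condition, which holds for a dense set of drifts, (ii) for two states with distinct effective drifts it is unique among all randomized, path-dependent equilibria with bounded forecasts, and (iii) for three states uniqueness can fail. Without the observability condition, and allowing bounded nonlinear costs in the states, we construct (iv) pure decentralized $O(N^{-1/2})$-Nash equilibria for $N$ minor agents.

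\section{Introduction}
Mean field game (MFG) theory \cite{HMC,LL} replaces a game among many agents by a limit problem whose solution gives decentralized $\epsilon$-Nash strategies. A major agent, whose influence survives in the limit, was introduced in \cite{Huang} and treated for nonlinear systems in \cite{NC}. For nonlinear systems, closed-loop equilibria with a major agent have been obtained on short horizons \cite{CCP}, and on arbitrary horizons under monotonicity and sufficiently strong noise \cite{DM}. Latent factors enter MFG models of trading in \cite{CJ}. Our starting point is the model of Firoozi, Caines and Jaimungal \cite{FCJ}, where a common process is driven by a latent Markov chain and impacted by a major agent and by the mean field. In that model nobody observes the chain. Every agent runs a Wonham filter on the unimpacted process, so the filter is computed before the game is solved.

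This separation is lost when the major agent observes the chain, because its hidden control then carries information. Bergault, Cardaliaguet and Rainer \cite{BCR} solve an MFG in which an informed major agent commits to a strategy, and describe the corresponding Nash problem as open. Continuous-time signalling games have been analysed under special structure: a single strategic type \cite{FS}, a fixed binary state with particular payoffs \cite{AS,Dilme}, or linear strategies in Gaussian models \cite{CK,Bab}. The two works closest to ours concern the Kyle--Back model with a fixed asset value. \c{C}etin \cite{Cetin} constructs an equilibrium under quadratic trading costs from a pair of Schr\"odinger-type equations. Qiao and Zhang \cite{QZ} characterize all equilibria with bounded trading rates by a forward-backward stochastic differential equation (FBSDE) for the filter and the value functions. Its forward diffusion coefficient contains the backward integrand, and they solve it on short horizons. We know of no earlier existence or uniqueness theorem on arbitrary horizons for a hidden drift control with a switching private state and general belief-dependent costs.

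\textit{Problem description:} We keep the impacted common process and the linear-quadratic minor agents of \cite{FCJ}, with one type of minor agent and a latent drift depending on time and on the chain. The major agent observes the chain and has no other state. Its cost is quadratic in its control and is otherwise the sum of an affine term and a bounded term. It is not quadratic in the states, as it is in \cite{FCJ}. When the major agent deviates, the minor agents keep applying their strategies to the path that they see. The deviation therefore changes their beliefs and their trades.

\textit{Motivation:} An informed institution gains from what other traders infer from prices, and those traders know this. One wants to know whether their inference and its manipulation can be consistent, and whether the outcome is determined. Theorem \ref{thm} answers both questions, assuming a control cost matched to the noise and the solvability of the minor agents' Riccati equation. When the major agent's cost is affine in the physical states, an exact equilibrium exists under an observability condition. With two distinguishable regimes it is the only equilibrium with bounded forecasts, without any monotonicity or smallness of the major agent's costs. With three regimes there can be several. Approximate equilibria of the finite game exist without the affine structure or observability.

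\textit{Methodology:} The main step is to use, as the public state, the logarithm of the posterior probability of each regime \emph{plus} the major agent's value in that regime. The unknown control cancels from the dynamics of this sum. After a logarithmic transformation \cite{Fleming}, the equilibrium conditions become a parabolic system that is affine in the gradient, and an energy estimate solves it globally. The substitution is a filtering analogue of the change of variables for MFGs with quadratic Hamiltonians \cite{Gueant}, and is related to the $h$-transform in \cite{Cetin}. Uniqueness combines the decoupling argument of \cite{MPY} with a monotonicity property special to two regimes. For degenerate models we perturb the coefficients by irregular deterministic functions, an idea borrowed from regularization by irregular paths \cite{CG}.

Section \ref{sec:setup} sets out the finite game. Section \ref{sec:mfg} derives and solves the consistency equations and proves the theorem. Section \ref{sec:conclusion} lists what remains open.

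\section{Major-Minor Mean Field Game Systems with an Informed Major Agent}\label{sec:setup}

\subsection{Dynamics: Finite Population}
\subsubsection{Minor Agents and Common Process}
Fix $T>0$. Let $\Gamma$ be a Markov chain on $\{1,\dots,M\}$, $M\ge2$, with generator $(q_{jk})$ and initial law $\pi_0$. We write $(qV)^j=\sum_kq_{jk}V^k$. The minor agents' states $x^i_t\in\R^{d_1}$, $1\le i\le N$, and the common process $y_t\in\R^d$ satisfy
\begin{align}
dx^i_t&=(Ax^i_t+Bu^i_t)\,dt+\sigma\,dw^i_t,\\
dy_t&=m_t\,dt+dw_t,\qquad m_t=f_{\Gamma_t}(t)+u^0_t+Fu^{(N)}_t+Hx^{(N)}_t,\qquad y_0=0.\label{eq:y}
\end{align}
Here $u^0_t\in\R^d$ is the major agent's control, the matrices are constant, and the superscript $(N)$ denotes the average over minor agents. Besides its control $u^i$, each minor agent posts an estimate $a^i_t$ of the regime, which is a probability vector on $\{1,\dots,M\}$. The estimates let the major agent's cost depend directly on the population's beliefs.

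\begin{assumption}\label{as:1}
The $w^i$ are standard Wiener processes and the $x^i_0$ are identically distributed centered Gaussian vectors. They and $\Gamma$ are mutually independent. The functions $f_j$ are continuous, and $\pi^j_0>0$ for all $j$.
\end{assumption}

\subsubsection{Control $\sigma$-Fields}
We use the weak formulation, as in \cite{CL,QZ}. On a canonical space with reference probability $\mb P$, let $y$ be a standard Wiener process and let $\vartheta^0,\dots,\vartheta^N$ be uniform variables used for private randomization. These are independent of each other and of the variables in Assumption \ref{as:1}. Let $\mc F^y$, $\mc F^0$ and $\mc F^i$ be the augmented filtrations generated by $y$, by $(\vartheta^0,\Gamma,y)$ and by $(\vartheta^i,x^i_0,w^i,y)$, and let $\mc G$ be their join.

\begin{assumption}\label{as:2}
The control $u^0$ is $\mc F^0$-progressive, and $(u^i,a^i)$ is $\mc F^i$-progressive.
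\end{assumption}

A profile is \emph{admissible} if the controls have square integrable paths $\mb P$-a.s., the stochastic exponential of $\int m\cdot dy$ is a martingale, and the controls are square integrable under the measure that it defines. Under that measure \eqref{eq:y} holds with a $\mc G$-Wiener process $w$, the chain keeps its generator, and the $(x^i_0,w^i)$ keep their law. Costs are computed under that measure. A unilateral deviation is allowed whenever the resulting profile is admissible. A profile is \emph{$\epsilon$-Nash} if no such deviation lowers the deviator's cost by more than $\epsilon$.

\subsection{Cost Functionals: Finite Population}
With $X^{(N)}=(x^{(N)},y)$ and constant vectors $k_1,k_2,k_3$, the major agent minimizes
\begin{multline}\label{eq:J0}
J_0=\E\Big[g(a^{(N)}_T,X^{(N)}_T)+k_1\cdot X^{(N)}_T+\int_0^T\Big\{\tfrac12|u^0_t|^2+p_{\Gamma_t}(t)\cdot u^0_t\\
+c_{\Gamma_t}(t,a^{(N)}_t,X^{(N)}_t)+k_2\cdot X^{(N)}_t+k_3\cdot u^{(N)}_t\Big\}dt\Big].
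\end{multline}

\begin{assumption}\label{as:3}
The $p_j$ are continuous. The $c_j$ are bounded, continuous, and Lipschitz in $(a,X)$ uniformly in $t$. The function $g$ is bounded and $C^1$ with bounded derivative.
\end{assumption}

We speak of the \emph{affine case} when $g$ and the $c_j$ do not depend on $X$.

\begin{remark}
A model with terms $F_0u^0dt+\sigma_y\,dw$ in \eqref{eq:y} and control cost $\frac12u^{0\tp}R_0u^0$ can be rescaled to this one if $F_0$ and $\sigma_y$ are invertible and $R_0$ is a positive multiple of $F_0^\tp(\sigma_y\sigma_y^\tp)^{-1}F_0$. This is the matching of cost and noise mentioned above. It holds for all scalars $F_0,\sigma_y\ne0$ and $R_0>0$.
\end{remark}

Let $z^i=(x^i,y)$, let $\mathbf 1_j$ be the $j$th unit vector, and let $\nu$ be Lebesgue measure on $[0,T]$ plus a unit mass at $T$. Minor agent $i$ minimizes
\begin{multline}\label{eq:Ji}
J_i=\E\Big[\tfrac12z^{i\tp}_TGz^i_T+\tfrac12\int_0^T\big\{z^{i\tp}_tQz^i_t+2z^{i\tp}_tDu^i_t+u^{i\tp}_tRu^i_t\big\}dt\\
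+\int_{[0,T]}|a^i_t-\mathbf 1_{\Gamma_t}|^2\,\nu(dt)\Big].
\end{multline}
We write $G_1,Q_1,D_1$ for the first $d_1$ rows of $G,Q,D$, and $G_{11},Q_{11}$ for the upper left $d_1\times d_1$ blocks.

\begin{assumption}\label{as:4}
$G,Q,R$ are symmetric, $R>0$, $G_{11}\ge0$ and $Q_{11}-D_1R^{-1}D_1^\tp\ge0$.
\end{assumption}

\section{Major-Minor Mean Field Games Approach}\label{sec:mfg}
We first find each agent's best response in the infinite population game, then combine the responses into consistency equations. Throughout, $C$ denotes a constant that may change from line to line. It never depends on $N$ or on the truncation index $n$ used below.

\subsection{Mean Field Evolution}
Let all minor agents use the strategy $(u,a)$ of a representative agent with state $x$ and filtration $\mc F^1$. The mean fields $\bar x,\bar u,\bar a$ are the $\mc F^y$-adapted processes obtained by integrating out its private variables. They replace the empirical averages in \eqref{eq:y} and \eqref{eq:J0}. A \emph{mean field equilibrium} is an admissible pair of strategies from which neither the major nor the representative agent can deviate profitably, when $\bar x,\bar u,\bar a$ are held fixed \emph{as functionals of $y$}.

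Put
\begin{equation}\label{eq:Z}
Z_t=y_t-\int_0^t(F\bar u_r+H\bar x_r)\,dr,\qquad\text{so that}\qquad dZ_t=(f_{\Gamma_t}(t)+u^0_t)\,dt+dw_t.
\end{equation}
The extended state $X=(\bar x,y)$ satisfies $dX=(\mb AX+\mb B\bar u)\,dt+\mb L\,dZ$ and $X_0=0$, where
\[
\mb A=\begin{bmatrix}A&0\\H&0\end{bmatrix},\qquad \mb B=\begin{bmatrix}B\\F\end{bmatrix},\qquad \mb L=\begin{bmatrix}0\\I\end{bmatrix}.
\]

\subsection{Minor Agent's Regulation Problem: Infinite Population}
\begin{assumption}\label{as:5}
The following equation has a solution on $[0,T]$:
\begin{equation}\label{eq:Ric}
\dot\Pi+\Pi\mb A+A^\tp\Pi+Q_1-(\Pi\mb B+D_1)R^{-1}(D^\tp+B^\tp\Pi)=0,\qquad\Pi(T)=G_1.
\end{equation}
\end{assumption}

\begin{remark}
This assumption involves neither the major agent nor the chain. It holds for every $T$ if $F=H=0$, when \eqref{eq:Ric} splits into a standard Riccati equation and a linear one. It also holds for every $T$ and every impact $F$ in the scalar execution model (cf.\ \cite{CLeh}), where $A=H=0$, $B=1$, $D=(0,1)^\tp$, $Q_1=(Q_{11},0)$ and $G_1=(G_{11},-1)$. Indeed $\Pi=(\Pi_1,-1)$ with $-\dot\Pi_1=Q_{11}+(F-\Pi_1)\Pi_1/R$, and $\Pi_1$ stays nonnegative and bounded.
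\end{remark}

Let $P$ solve the standard Riccati equation of the regulator obtained by setting $y=0$ in \eqref{eq:Ji}. Define
\[
\dot\Psi=\Psi\big[A^\tp-(\Pi\mb B+D_1)R^{-1}B^\tp\big],\qquad\Psi(0)=I,\qquad K=\Psi\Pi\mb L.
\]
For an admissible pair, the \emph{filter} and the \emph{forecast} are
\begin{equation}\label{eq:pis}
\pi_t=\E[\mathbf 1_{\Gamma_t}\mid\mc F^y_t],\qquad s_t=\E\Big[\int_t^TK(r)\big(f_{\Gamma_r}(r)+u^0_r\big)dr\;\Big|\;\mc F^y_t\Big].
\end{equation}
We call an equilibrium \emph{regular} if $s$ is bounded. This is so whenever $u^0$ is bounded, and always if $K=0$.

\begin{lemma}\label{lem:minor}
In an admissible pair, the minor agent's strategy is a best response if and only if $a=\pi$ and
\begin{equation}\label{eq:minor}
\bar u=-R^{-1}\big[(D^\tp+B^\tp\Pi)X+B^\tp\Psi^{-1}s\big],\qquad u=\bar u-R^{-1}(D_1^\tp+B^\tp P)(x-\bar x).
\end{equation}
\end{lemma}
\begin{proof}
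The agent's private variables are independent of $(\vartheta^0,\Gamma,y)$, so the best estimate is $\pi$. The rest of the cost is strictly convex in $u$. Hence $u$ is optimal if and only if
\begin{equation}\label{eq:foc}
\begin{gathered}
Ru_t+D^\tp z_t+B^\tp\E[\varphi_t\mid\mc F^1_t]=0,\\
\varphi_t=e^{A^\tp(T-t)}G_1z_T+\int_t^Te^{A^\tp(r-t)}(Q_1z_r+D_1u_r)\,dr.
\end{gathered}
\end{equation}
Split this condition into its mean over the private variables and its centered part. The centered part is the optimality condition of the regulator with $y=0$, and is equivalent to the second formula in \eqref{eq:minor}.

With $o_t=\E[\varphi_t\mid\mc F^y_t]-\Pi(t)X_t$, the mean part reads $\bar u=-R^{-1}[(D^\tp+B^\tp\Pi)X+B^\tp o]$. If it holds, It\^o's formula and \eqref{eq:Ric} show that $\Psi o+\int_0^\cdot K\,dZ$ is an $\mc F^y$-martingale. Since $o_T=0$, this gives $\Psi o=s$. Conversely, if the first formula in \eqref{eq:minor} holds, the same computation shows that $\Pi X+\Psi^{-1}s$ solves the linear backward equation satisfied by $\E[\varphi_t\mid\mc F^y_t]$. So $o=\Psi^{-1}s$, and the mean part holds.
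\end{proof}

Under \eqref{eq:minor} there are continuous deterministic matrices $\bar A,\bar B$ such that
\begin{equation}\label{eq:X}
dX_t=(\bar A(t)X_t+\bar B(t)s_t)\,dt+\mb L\,dZ_t.
\end{equation}
By variation of constants there are continuous deterministic $\mu,\kappa$ such that, pathwise,
\begin{equation}\label{eq:lin}
k_1\cdot X_T+\int_0^T(k_2\cdot X_t+k_3\cdot\bar u_t)\,dt=\int_0^T\mu(t)\cdot s_t\,dt+\int_0^T\kappa(t)\cdot dZ_t.
\end{equation}

\subsection{Major Agent's Regulation Problem: Infinite Population}
For later use we enlarge the family of games slightly. Let $L(t)$ be a continuous matrix function and $\Phi$ the transition matrix of $\bar A$. In the arguments of $g$ and $c_j$, replace $X$ by
\begin{equation}\label{eq:xi}
\xi_t=X_t+\int_0^t\Phi(t,r)(L(r)-\mb L)\,dZ_r.
\end{equation}
The original game is $L=\mb L$. In the affine case $\xi$ is omitted everywhere below. Set
\[
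\alpha=u^0+p_\Gamma+\kappa,\qquad h_j=f_j-p_j-\kappa,\qquad \bar c_j=c_j+\kappa\cdot f_j-\tfrac12|p_j+\kappa|^2.
\]
We call the $h_j$ the \emph{effective drifts}. By \eqref{eq:Z} and \eqref{eq:lin}, $dZ=(h_\Gamma+\alpha)\,dt+dw$ and
\begin{equation}\label{eq:red}
J_0=\E\Big[g(\pi_T,\xi_T)+\int_0^T\big(\tfrac12|\alpha_t|^2+\gamma^{\Gamma_t}_t\big)dt\Big],\qquad \gamma^j_t=\bar c_j(t,\pi_t,\xi_t)+\mu(t)\cdot s_t.
\end{equation}
Consider the $\mc F^y$-adapted backward system
\begin{equation}\label{eq:V}
dV^j=-\big[\gamma^j+(qV)^j-\tfrac12|\zeta^j|^2\big]dt+\zeta^j\cdot(dZ-h_j\,dt),\qquad V^j_T=g(\pi_T,\xi_T).
\end{equation}
If $dZ=(h_\Gamma+\alpha+e)\,dt+dw$ for some extra drift $e$, It\^o's formula shows that
\begin{equation}\label{eq:star}
V^{\Gamma_t}_t+\int_0^t\Big(\gamma^\Gamma+\tfrac12|\alpha|^2-\tfrac12|\alpha+\zeta^\Gamma|^2-\zeta^\Gamma\cdot e\Big)dr\quad\text{is a local martingale.}
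\end{equation}
In the infinite population $e=0$.

\begin{lemma}\label{lem:major}
Let the minor agents use $a=\pi$ and \eqref{eq:minor}, where $\pi$ is any $\mc F^y$-progressive probability vector and $s$ is any bounded $\mc F^y$-progressive process. Then \eqref{eq:V} has a solution with $V$ bounded. For any such solution, $\alpha=-\zeta^\Gamma$ is admissible and is the major agent's unique best response. Under it, for all stopping times $\tau$,
\begin{equation}\label{eq:energy}
\E\Big[\int_\tau^T|\zeta^\Gamma|^2dr\;\Big|\;\mc G_\tau\Big]\le C,
\end{equation}
where $C$ depends only on $T$ and on the bounds for $V$ and $\gamma$.
\end{lemma}
\begin{proof}
We have $|F\bar u_t+H\bar x_t|\le C(1+\sup_{r\le t}|y_r|)$. By Bene\v{s}'s criterion there is a measure $\mb P^Z\sim\mb P$, with $\mc F^y_T$-measurable density, under which $Z$ is a Wiener process. Martingale representation is preserved by this change of measure, so $Z$ represents all $\mc F^y$-martingales. Let $\E^j$ be the expectation under which $Z$ has drift $h_j$, and consider the map
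\[
V\mapsto\Big(-\log\E^j\Big[\exp\Big(-g(\pi_T,\xi_T)-\int_t^T\big(\gamma^j+(qV)^j\big)dr\Big)\;\Big|\;\mc F^y_t\Big]\Big)_{j,t}
\]
on bounded processes. The images of $V$ and $V'$ differ at time $t$ by at most $C\int_t^T\|V_r-V'_r\|_\infty dr$. Picard iteration gives a bounded fixed point, and martingale representation gives \eqref{eq:V}.

Take $\alpha=-\zeta^\Gamma$, and stop its density at the time $\tau_n$ when $\int_0^t(|m|^2+\sum_j|\zeta^j|^2)dr$ reaches $n$. Under the stopped measure, \eqref{eq:star} gives $\E\int_0^{\tau_n}|\zeta^\Gamma|^2dr\le C$. Then \eqref{eq:X} gives $\E\int_0^{\tau_n}|m|^2dr\le C$. The stopped densities thus have bounded entropy and are uniformly integrable, which proves admissibility. The conditional form of the same estimate is \eqref{eq:energy}.

Finally, for any admissible $\alpha$, localization and monotone convergence in \eqref{eq:star} give $J_0=\E V_0^{\Gamma_0}+\frac12\E\int_0^T|\alpha+\zeta^\Gamma|^2dt$.
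\end{proof}

\subsection{Common Process: Infinite Population}
Under the best response, $Z$ has the $\mc F^y$-adapted drift $\tilde h_j=h_j-\zeta^j$ in regime $j$. The Wonham filter \cite{Wonham}, \cite[Ch.~9]{LS} is then $\pi^j=\rho^j/\sum_k\rho^k$, where $\rho$ is the unique solution, necessarily positive, of
\begin{equation}\label{eq:Zakai}
d\rho^j=\sum_kq_{kj}\rho^k\,dt+\rho^j\,\tilde h_j\cdot dZ,\qquad\rho_0=\pi_0.
\end{equation}
The case of unbounded $\tilde h_j$ follows by stopping when $\sum_j\int|\tilde h_j|^2dt$ reaches $n$.

The integrand $\zeta$ appears in the diffusion coefficient of \eqref{eq:Zakai}. It is removed by setting
\[
\lambda^j=\log\rho^j+V^j.
\]
Indeed $d\log\rho^j=(\sum_kq_{kj}\pi^k/\pi^j-\frac12|h_j-\zeta^j|^2)\,dt+(h_j-\zeta^j)\cdot dZ$. On adding \eqref{eq:V}, every term containing $\zeta^j$ cancels:
\begin{equation}\label{eq:lambda}
d\lambda^j=\beta^j\,dt+h_j\cdot dZ,\qquad \beta^j=\sum_kq_{kj}\frac{\pi^k}{\pi^j}-\tfrac12|h_j|^2-\gamma^j-(qV)^j.
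\end{equation}
Our public state is $\ell=(\ell^1,\dots,\ell^{M-1})$, where $\ell^j=\lambda^j-\lambda^M$ and $\ell^M=0$.

\subsection{Mean Field Consistency Equations}
The backward unknown is $Y=(U^j,S^j)_{j\le M}$, with values in $\mc O=((0,\infty)\times\R^{d_1})^M$. Given $(t,\ell,\xi,Y)$, put
\begin{equation}\label{eq:alg}
V^j=-\log U^j,\qquad s^j=\frac{S^j}{U^j},\qquad \pi^j=\frac{e^{\ell^j}U^j}{\sum_ke^{\ell^k}U^k},\qquad s=\sum_j\pi^js^j,
\end{equation}
and define $\gamma^j,\beta^j$ by \eqref{eq:red} and \eqref{eq:lambda}. The consistency equations are
\begin{equation}\label{eq:CC}
\begin{cases}
d\ell^j=(\beta^j-\beta^M)\,dt+(h_j-h_M)\cdot dZ,\\
d\xi=(\bar A\xi+\bar Bs)\,dt+L\,dZ,\qquad \xi_0=0,\\
dU^j=U^j(\gamma^j+(qV)^j)\,dt+\eta^j\cdot(dZ-h_jdt),\\
dS^j=\big[S^j(\gamma^j+(qV)^j)-U^j\sum_kq_{jk}s^k-K(U^jh_j+\eta^j)\big]dt+\tilde\eta^j(dZ-h_jdt),\\
U^j_T=\exp\big(-g\big((e^{\ell^k_T}/\sum_le^{\ell^l_T})_k,\xi_T\big)\big),\qquad S^j_T=0,
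\end{cases}
\end{equation}
with the initial condition
\begin{equation}\label{eq:init}
\ell^j_0=\log(\pi^j_0/\pi^M_0)+V^j_0-V^M_0,\qquad j<M.
\end{equation}
Solutions are $\mc F^y$-adapted, with $Z$ given by \eqref{eq:Z}, \eqref{eq:minor} and $d\bar x=(A\bar x+B\bar u)\,dt$, $\bar x_0=0$. A solution is \emph{bounded} if $Y$ stays in a compact subset of $\mc O$. With $\zeta^j=-\eta^j/U^j$, It\^o's formula shows that the backward equations are equivalent to \eqref{eq:V} together with
\begin{equation}\label{eq:s}
ds^j=-\Big[\sum_kq_{jk}s^k+K\tilde h_j\Big]dt+\upsilon^j(dZ-\tilde h_j\,dt),\qquad s^j_T=0,
\end{equation}
for some integrands $\upsilon^j$.

\begin{lemma}\label{lem:CC}
The regular equilibria are exactly the strategies
\begin{equation}\label{eq:strat}
u^0=-\zeta^\Gamma-p_\Gamma-\kappa,\qquad a=\pi,\qquad u\text{ given by \eqref{eq:minor}},
\end{equation}
generated by bounded solutions of \eqref{eq:CC}--\eqref{eq:init}.
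\end{lemma}
\begin{proof}
Take a bounded solution. By Lemma \ref{lem:major}, the pair \eqref{eq:strat} is admissible and $u^0$ is optimal. Define $\lambda^j$ by \eqref{eq:lambda} with $\lambda^j_0=\log\pi^j_0+V^j_0$. Then $\lambda^j-\lambda^M=\ell^j$ by \eqref{eq:init}, and $\rho^j=e^{\lambda^j-V^j}$ solves \eqref{eq:Zakai}. So $\pi$ is the filter. By \eqref{eq:s}, $s^{\Gamma_t}_t+\int_0^tK\tilde h_\Gamma\,dr$ is a local martingale, and by \eqref{eq:energy} it is a martingale. Conditioning on $\mc F^y_t$ shows that $\sum_j\pi^js^j$ is the forecast \eqref{eq:pis}. Lemma \ref{lem:minor} gives the minor agent's optimality.

Conversely, take a regular equilibrium. Lemmas \ref{lem:minor} and \ref{lem:major} give \eqref{eq:strat} for a bounded solution $V$ of \eqref{eq:V}. Equations \eqref{eq:X}, \eqref{eq:xi} and \eqref{eq:lambda} give the forward equations and \eqref{eq:init}. Since $U^j=e^{-V^j}$ is bounded, It\^o's formula for $|U^j|^2$ bounds $\E^Z[\int_t^T|\eta^j|^2dr\mid\mc F^y_t]$. With $\gamma,U,\eta$ known, the equation for $S$ is a linear backward equation under $\mb P^Z$ with bounded coefficients. Its solution satisfies
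\[
|S_t|^2\le C\,\E^Z\Big[\int_t^T(1+|\eta|^2)\,dr\;\Big|\;\mc F^y_t\Big]\le C.
\]
As in the first paragraph, $\sum_j\pi^js^j$ is the forecast, so \eqref{eq:alg} holds.
\end{proof}

With $\chi=(\ell,\xi)$, write \eqref{eq:CC} as
\[
d\chi=b(t,\chi,Y)\,dt+\Sigma(t)\,dZ,\qquad dY=-\mc D(t,\chi,Y,\mc Z)\,dt+\mc Z\,dZ,\qquad Y_T=\Upsilon(\chi_T).
\]
The matrix $\Sigma$ has rows $(h_j-h_M)^\tp$, $j<M$, followed by the rows of $L$ when $\xi$ is present. The function $\Upsilon$ is bounded with bounded continuous gradient. Moreover $\mc D=\mc D_0(t,\chi,Y)+\mc D_1(t)\mc Z$, where $\mc D_1(t)$ is linear and bounded. For $Y$ in a compact subset of $\mc O$, $\mc D_0$ is bounded and Lipschitz in $Y$, uniformly in $(t,\chi)$, and $|b|\le Ce^{2|\chi|}$.

Our \emph{observability condition} is that, for some $c_0>0$ and $\theta\in[\frac12,1)$,
\begin{equation}\label{eq:G}\tag{O}
\int_t^r\Sigma\Sigma^\tp\ge c_0(r-t)^{2\theta}I,\qquad 0\le t<r\le T.
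\end{equation}
In the affine case it holds with $\theta=\frac12$ if $h_1(t),\dots,h_M(t)$ are affinely independent for every $t$. It can also hold when $d=1$ and $M$ is large.

\begin{lemma}\label{lem:dense}
Continuous matrix functions of any fixed size that satisfy \eqref{eq:G} are dense in the uniform norm.
\end{lemma}
\begin{proof}
It suffices to approximate a smooth $\Sigma$, with $d_2$ rows say. For $\delta>0$, obtain $\Sigma'$ by adding to the first entry of row $i$ the function
\[
\delta\sum_{n\ge1,\ n\equiv i\ (\mathrm{mod}\ d_2)}2^{-n/4}\cos(2^nr).
\]
Fix a unit vector $v$, an index $i$ with $|v_i|\ge d_2^{-1/2}$, and a short interval $[t,t+\tau]$. Choose $n\equiv i$ with $\tau^{-3/2}\le2^n<2^{d_2}\tau^{-3/2}$. Integrate the first entry of $v^\tp\Sigma'(r)$ against $\phi((r-t)/\tau)\exp(-\sqrt{-1}\,2^nr)$, where $\phi\in C_c^\infty(0,1)$ has integral one.

The frequency $2^n$ contributes $\frac12\delta v_i2^{-n/4}\tau$, whose modulus is at least a constant times $\tau^{11/8}$. Every other frequency is at distance at least $2^{n-1}$ from $2^n$, and the amplitudes are summable. Two integrations by parts bound these terms, and the smooth part, by $C\tau(2^n\tau)^{-2}\le C\tau^2$. By the Cauchy--Schwarz inequality, $\int_t^{t+\tau}|v^\tp\Sigma'|^2\ge c_0\tau^{7/4}$ for small $\tau$, uniformly in $t$ and $v$. Decreasing $c_0$ covers all $\tau$, so \eqref{eq:G} holds with $\theta=7/8$.
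\end{proof}

Let $\mc P_{t,r}$ be convolution with the centered Gaussian law of covariance $\int_t^r\Sigma\Sigma^\tp$. We look for $Y_t=\mc Y(t,\chi_t)$, where
\begin{equation}\label{eq:mild}
\mc Y(t)=\mc P_{t,T}\Upsilon+\int_t^T\mc P_{t,r}\Theta(r)\,dr,\qquad \Theta=\nabla\mc Y\,b(\cdot,\mc Y)+\mc D(\cdot,\mc Y,\nabla\mc Y\,\Sigma).
\end{equation}
Suppose that $\mc Y,\nabla\mc Y,\Theta$ are continuous with at most exponential growth. For any It\^o process $d\chi=\hat b\,dt+\Sigma\,dZ$ we then have
\begin{equation}\label{eq:Ito}
d\mc Y(t,\chi_t)=(\nabla\mc Y\,\hat b-\Theta)\,dt+\nabla\mc Y\,\Sigma\,dZ.
\end{equation}
To see this, mollify $\mc Y$ and $\Theta$ in $\chi$. This gives a $C^{1,2}$ solution of a linear heat equation, to which It\^o's formula applies. The mollified $\mc Y,\nabla\mc Y,\Theta$ converge locally uniformly.

\begin{lemma}\label{lem:pde}
Under \eqref{eq:G}, equation \eqref{eq:mild} has a continuous solution on $[0,T]$ whose gradient is continuous with at most exponential growth. Its values lie in a compact subset of $\mc O$ that depends only on $T$ and on bounds for $g,\bar c_j,\mu,K,h_j$.
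\end{lemma}
\begin{proof}
Differentiating the Gaussian kernel and using \eqref{eq:G}, we find for each $\omega\ge0$ that
\begin{equation}\label{eq:smooth}
|\phi(\chi)|\le e^{\omega|\chi|}\ \text{for all }\chi\quad\Longrightarrow\quad|\nabla\mc P_{t,r}\phi(\chi)|\le C_\omega(r-t)^{-\theta}e^{\omega|\chi|}.
\end{equation}
Obtain $b_n$ from $b$ by replacing each ratio $\pi^k/\pi^j$ by its minimum with $n$, and $\bar A\xi$ by $\bar A$ times the projection of $\xi$ on the ball of radius $n$. For $Y$ in a compact set, $b_n$ is bounded and Lipschitz. Since $\theta<1$, the contraction principle solves \eqref{eq:mild} with $b_n$ on a short interval ending at $T$, among bounded continuous functions with bounded continuous gradient. The solution $\mc Y_n$ extends backward as long as it stays in a compact subset of $\mc O$ and its gradient stays bounded.

\emph{Step 1: bounds on the values.} Work on a closed interval of existence, and let $\|s\|$ be the supremum of the $|s^j|$ there. Start $d\chi=b_n\,dt+\Sigma\,dZ$ and the chain from an arbitrary $(t,\chi,j)$. By \eqref{eq:Ito}, equations \eqref{eq:V} and \eqref{eq:s} hold along this process, and $|\gamma^j|\le C(1+\|s\|)$. Let $\E^*$ and $\E^0$ correspond to $\alpha=-\zeta^\Gamma$ and $\alpha=0$. Then \eqref{eq:star} gives
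\[
\E^*\Big[g+\int_t^T\big(\gamma^\Gamma+\tfrac12|\zeta^\Gamma|^2\big)dr\Big]=V^j(t,\chi)\le\E^0\Big[g+\int_t^T\gamma^\Gamma dr\Big].
\]
Thus $|V^j|$ and $\E^*\int_t^T|\zeta^\Gamma|^2dr$ are at most $C(1+\|s\|)$. By \eqref{eq:s}, $s^j(t,\chi)=\E^*\int_t^TK(h_\Gamma-\zeta^\Gamma)\,dr$, so $\|s\|\le C(1+\|s\|)^{1/2}$. This bounds the $s^j$ and $V^j$ by a constant with the stated dependence.

As $\Theta$ is affine in the gradient, \eqref{eq:smooth} now gives
\[
\|\nabla\mc Y_n(t)\|_\infty\le C+C_n\int_t^T(r-t)^{-\theta}\big(1+\|\nabla\mc Y_n(r)\|_\infty\big)dr.
\]
By the singular Gronwall inequality \cite[Lemma 7.1.1]{Henry}, $\mc Y_n$ exists on $[0,T]$.

\emph{Step 2: a gradient bound uniform in $n$.} Let $\omega=2\theta/(1-\theta)$ and $W_n=\sup_{t,\chi}e^{-\omega|\chi|}|\nabla\mc Y_n|<\infty$. Then $|\Theta_n|\le C(1+W_n)e^{(\omega+2)|\chi|}$. Fix $(t,\chi)$ and put $\tau=\delta e^{-2|\chi|/(1-\theta)}$ with $\delta\le1$. If $t+\tau\le T$, use the integral equation on $[t,t+\tau]$ and \eqref{eq:smooth} to get
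\begin{align*}
|\nabla\mc Y_n(t,\chi)|&\le C\tau^{-\theta}+C(1+W_n)\tau^{1-\theta}e^{(\omega+2)|\chi|}\\
&=Ce^{\omega|\chi|}\big[\delta^{-\theta}+\delta^{1-\theta}(1+W_n)\big].
\end{align*}
If $t+\tau>T$, the same holds with $\|\nabla\Upsilon\|_\infty$ in place of $C\tau^{-\theta}$. Choosing $\delta$ small gives $W_n\le C$.

\emph{Step 3: the limit.} In the integral formulas for $\mc Y_n$ and $\nabla\mc Y_n$, the range $r\le t+\delta$ contributes $O(\delta^{1-\theta})$, locally uniformly in $\chi$ and uniformly in $n$. On the remaining range, the Gaussian kernels and their gradients depend continuously on $(t,r,\chi)$ in $L^1$ with weight $e^{(\omega+2)|\cdot|}$. Hence $\mc Y_n$ and $\nabla\mc Y_n$ are locally equicontinuous. Along a subsequence both converge locally uniformly, and dominated convergence gives \eqref{eq:mild}.
\end{proof}

For two regimes the change of variables from $\ell$ to $\pi$ is always invertible.

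\begin{lemma}\label{lem:two}
In the affine case, let $M=2$ and $h_1(t)\ne h_2(t)$ for all $t$. For the solution constructed in Lemma \ref{lem:pde}, the function $\Lambda(t,\ell)=\ell-V^1(t,\ell)+V^2(t,\ell)$ is strictly increasing in $\ell$, and $\nabla\mc Y$ is bounded.
\end{lemma}
\begin{proof}
Define $\Lambda_n$ in the same way from $\mc Y_n$. By \eqref{eq:alg} it equals $\log(\pi^1/\pi^2)$, and $\Lambda_n(T,\ell)=\ell$. The function
\[
r_n(x)=q_{21}\big(1+\min(e^{-x},n)\big)-q_{12}\big(1+\min(e^x,n)\big)
\]
is Lipschitz and nonincreasing. Along $d\ell=b_n\,dt+\Sigma\,dZ$, reversing the computation of \eqref{eq:lambda} gives
\begin{equation}\label{eq:odds}
d\Lambda_n=r_n(\Lambda_n)\,dt+(\tilde h_1-\tilde h_2)\cdot\big(dZ-\tfrac12(\tilde h_1+\tilde h_2)\,dt\big).
\end{equation}
The $\tilde h_j$ are bounded functions of $(t,\ell)$. We may therefore choose the measure so that $Z-\frac12\int(\tilde h_1+\tilde h_2)\,dt$ is a Wiener process.

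Run two independent copies of this diffusion from $\ell<\ell'$ at time $t$. Let $\tau$ be their first meeting time, or $T$ if they do not meet. The difference $\Lambda_n(r,\ell'_r)-\Lambda_n(r,\ell_r)$ has drift $-\iota_r$ times itself, with $\iota$ bounded and nonnegative. At time $\tau$ it equals $\ell'_\tau-\ell_\tau\ge0$. Hence
\[
\Lambda_n(t,\ell')-\Lambda_n(t,\ell)=\E\big[e^{\int_t^\tau\iota_rdr}(\ell'_\tau-\ell_\tau)\big]\ge\E[\ell'_\tau-\ell_\tau].
\]
By Step 2 above, the drifts of the copies are bounded on compact sets uniformly in $n$. Also $\Sigma\Sigma^\tp$ is bounded away from zero. By Girsanov's theorem, the probability that each copy stays within $(\ell'-\ell)/4$ of its starting point has a positive lower bound independent of $n$. So each $\Lambda_n$ is increasing, and the limit $\Lambda$ is strictly increasing.

Let $\widetilde{\mc P}_{t,r}$ be the transition operator of the diffusion with noise coefficient $\Sigma$ and drift $r_n(\Lambda_n(t,\ell))$. This drift is Lipschitz and nonincreasing in $\ell$. Synchronous coupling gives $\mathrm{Lip}(\widetilde{\mc P}_{t,r}\phi)\le\mathrm{Lip}(\phi)$. Under reflection coupling, the gap between two copies is dominated until they meet by the gap without drift. This gives $\mathrm{Lip}(\widetilde{\mc P}_{t,r}\phi)\le C(r-t)^{-1/2}\|\phi\|_\infty$. By \eqref{eq:Ito},
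\[
\mc Y_n(t)=\widetilde{\mc P}_{t,T}\Upsilon+\int_t^T\widetilde{\mc P}_{t,r}\big[\Theta_n-\nabla\mc Y_n\,r_n(\Lambda_n)\big](r)\,dr.
\]
Since $|b_n-r_n(\Lambda_n)|\le C$, the bracket is at most $C(1+|\nabla\mc Y_n|)$ in norm. The singular Gronwall inequality bounds $\|\nabla\mc Y_n\|_\infty$ uniformly in $n$.
\end{proof}

\subsection{Nash and $\epsilon$-Nash Equilibria}
\begin{theorem}\label{thm}
Let Assumptions \ref{as:1}--\ref{as:5} hold.
\begin{itemize}
\item[(i)] In the affine case, if \eqref{eq:G} holds, there is a regular mean field equilibrium. No agent randomizes, and $u^0_t$ is a function of $(t,\Gamma_t,\ell_t)$. Condition \eqref{eq:G} holds if the vectors $f_j(t)-p_j(t)$ are affinely independent for each $t$. For any $M$, $d$ and $(p_j)$, it holds for a uniformly dense set of drifts $(f_j)$.
\item[(ii)] In the affine case, if $M=2$ and $f_1(t)-p_1(t)\ne f_2(t)-p_2(t)$ for all $t$, there is exactly one regular mean field equilibrium, up to null sets. In it, $u^0_t$ is a bounded function of $(t,\Gamma_t,\pi_t)$ and $s_t$ is a function of $(t,\pi_t)$.
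\item[(iii)] There is an affine model with $M=3$ and $d=2$ that satisfies \eqref{eq:G} and has at least three regular mean field equilibria for every $\pi_0$ in a nonempty open set.
\item[(iv)] Whether or not the model is affine or satisfies \eqref{eq:G}, there is a constant $C$ such that, for all large $N$, the finite game has a $CN^{-1/2}$-Nash equilibrium. In it no agent randomizes, and minor agent $i$ uses only $x^i$ and $y$. If a regular mean field equilibrium exists, its strategies can be used.
\end{itemize}
\end{theorem}

\begin{proof}
\underline{Part (i)}: The construction below also works when $\xi$ is present, which we use in Part (iv). Take $\mc Y$ from Lemma \ref{lem:pde}. With $V_0=V(0,\ell_0,0)$, the right side of \eqref{eq:init} is a bounded continuous function of $\ell_0$. Brouwer's theorem gives a solution $\ell_0$. Substituting $Y=\mc Y(t,\chi)$ gives an SDE for $(\bar x,\chi)$, driven by $y$, with locally Lipschitz coefficients.

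This SDE does not explode. Since $s$ is bounded, $\bar x$, the drift in the definition of $Z$, and $\xi$ stay bounded on each path. Define $\lambda^j$ as in the proof of Lemma \ref{lem:CC}. It is bounded below on each path because $\beta^j\ge-C$. Let $\bar\lambda=\log\sum_ke^{\lambda^k}$. As $V$ is bounded, $e^{\lambda^j-\bar\lambda}\le C\pi^j$, so $e^{\lambda^j-\bar\lambda}\beta^j$ is bounded. By It\^o's formula,
\begin{equation}\label{eq:lbar}
\text{$d\bar\lambda$ has bounded $dt$ and $dZ$ coefficients.}
\end{equation}
Hence $\lambda^j\le\bar\lambda$ is bounded above on each path.

By \eqref{eq:Ito}, $Y_t=\mc Y(t,\chi_t)$ is a bounded solution of \eqref{eq:CC}--\eqref{eq:init}, and Lemma \ref{lem:CC} gives the equilibrium. The density statement is Lemma \ref{lem:dense}.

\medskip
\underline{Part (ii)}: By Lemma \ref{lem:CC} it suffices to show that there is only one bounded solution $(\ell,Y,\mc Z)$. Let $\mc R_t=\sum_j\sum_{k\ne j}q_{kj}\pi^k_t/\pi^j_t$. Then $0\le\mc R\le C+\sum_j\beta^j$, and \eqref{eq:lambda} gives
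\[
\int_0^T\beta^j\,dt\le\bar\lambda_T-\lambda^j_0-\int_0^Th_j\cdot dZ.
\]
Statement \eqref{eq:lbar} holds for every bounded solution. It follows that $\int_0^T\mc R\,dt$ has exponential moments of all orders under $\mb P^Z$.

Put $\hat Y_t=Y_t-\mc Y(t,\ell_t)$ and $\hat{\mc Z}=\mc Z-\nabla\mc Y\,\Sigma$. By \eqref{eq:Ito}, $\hat Y$ has integrand $\hat{\mc Z}$ and drift
\[
\mc D(t,\ell,\mc Y,\nabla\mc Y\,\Sigma)-\mc D(t,\ell,Y,\mc Z)+\nabla\mc Y\,\big[b(t,\ell,\mc Y)-b(t,\ell,Y)\big].
\]
The bracket is at most $C(1+\mc R)|\hat Y|$ in norm, and $\nabla\mc Y$ is bounded by Lemma \ref{lem:two}. So the drift is at most $C(1+\mc R)|\hat Y|+C|\hat{\mc Z}|$. For large $C'$, the process
\[
\exp\Big(C'\int_0^t(1+\mc R)\,dr\Big)|\hat Y_t|^2
\]
is therefore a local submartingale under $\mb P^Z$. It is dominated by an integrable variable and vanishes at $T$. Hence $\hat Y=0$ and $\hat{\mc Z}=0$.

Condition \eqref{eq:init} now reads $\Lambda(0,\ell_0)=\log(\pi^1_0/\pi^2_0)$, which determines $\ell_0$ by Lemma \ref{lem:two}. Pathwise uniqueness for the SDE of Part (i) determines the rest. Finally, $\Lambda(t,\ell_t)=\log(\pi^1_t/\pi^2_t)$ makes $\ell_t$ a function of $(t,\pi_t)$, and $\zeta$ is bounded because $\nabla\mc Y$ is.

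\medskip
\underline{Part (iii)}: Take $T=1$, $f_1=(-1,0)$, $f_2=(1,0)$ and $f_3=(0,\frac14)$. Let $q,F,H,G,Q,D$ and all $k_i,p_j,c_j$ vanish. Then $Z=y$, $h_j=f_j$, $K=0$ and $\gamma=0$.

The map sending $z\in\R^2$ to the probability vector proportional to $(e^{f_j\cdot z-|f_j|^2/2})_j$ is a diffeomorphism onto the open simplex. In this coordinate define $e^{-g}=\phi(z)$, where $\phi$ is a positive constant plus a nonnegative function in $C^\infty_c(\R^2)$. Then $g$ is smooth, and constant near the boundary of the simplex. Let $\mc N$ be a standard Gaussian vector. For each $v\in\R^2$, the processes
\[
\lambda^j_t=f_j\cdot(v+y_t)-\tfrac12|f_j|^2t,\qquad U^j_t=\E\,\phi\big(z+(1-t)f_j+\sqrt{1-t}\,\mc N\big)\Big|_{z=v+y_t},\qquad S^j=0
\]
give a bounded solution of \eqref{eq:CC}. Different values of $v$ give different estimates $a_T$.

Let $\psi$ be the logarithm of the Laplace transform of the measure $\phi(z)e^{-|z|^2/2}dz$. Condition \eqref{eq:init} says that $\log(\pi^j_0/\pi^3_0)=\mc T_j(v)$ for $j=1,2$, where
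\[
\mc T_j(v)=(f_j-f_3)\cdot v+\log\frac{U^j_0}{U^3_0}=\psi(v+f_j)-\psi(v+f_3)-\tfrac12|f_j|^2+\tfrac12|f_3|^2.
\]
By the first expression, $\mc T$ is a bounded perturbation of a linear map with determinant $\frac12$. It is thus proper and has degree $1$.

Replace the measure for a moment by unit masses at $(-1,1)$, $(1,1)$ and $(0,0)$. Then $\nabla\psi(f_1)=(-b_0,b_1)$, $\nabla\psi(f_2)=(b_0,b_1)$ and $\nabla\psi(f_3)=(0,b_2)$, with $b_0>0$ and
\[
b_1=\frac{e+e^{-1}}{1+e+e^{-1}}>\frac{2e^{1/4}}{1+2e^{1/4}}=b_2.
\]
The Jacobian determinant of the second expression at $v=0$ is $-2b_0(b_1-b_2)<0$. Choose $\phi$ to be a small constant plus three narrow bumps that approximate these masses, so that $\det\nabla\mc T(0)<0$.

By the inverse function theorem and Sard's theorem, some regular value of $\mc T$ has a preimage with negative Jacobian. As the degree is $1$, it has at least two further preimages. All three persist for nearby values, and Lemma \ref{lem:CC} turns them into equilibria.

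\medskip
\underline{Part (iv)}: By Lemma \ref{lem:dense}, choose $p'_j$ and $L$ within $N^{-1/2}$ of $p_j$ and $\mb L$ so that the matrix $\Sigma$ for $\chi=(\ell,\xi)$ satisfies \eqref{eq:G}. Part (i) gives a regular equilibrium of this modified game, and $h,\alpha,\gamma$ now refer to it. By the last sentence of Lemma \ref{lem:pde}, $V$, $s$ and $\gamma$ are bounded uniformly in $N$. These are the only bounds on the solution that we use. If the original game has a regular equilibrium, we may use it without modification.

In the finite game, every agent computes $\bar x,\bar u,Z,\pi,s,\zeta$ as the same functionals of $y$, and plays \eqref{eq:strat} for this equilibrium. The processes $x^i-\bar x$ solve a linear equation driven only by $(x^i_0,w^i)$. They are therefore independent, centered and Gaussian under the measure of every admissible profile. The drift of $Z$ is $h_\Gamma+\alpha+e$, where
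\[
e=F(u^{(N)}-\bar u)+H(x^{(N)}-\bar x).
\]
Write $\|\cdot\|^2=\E\int_0^T|\cdot|^2dt$. If no minor agent deviates, $\|e\|\le CN^{-1/2}$. For $\alpha=-\zeta^\Gamma$, the stopped form of \eqref{eq:star} gives $\frac12\|\zeta^\Gamma\|^2\le C+\|\zeta^\Gamma\|\,\|e\|$. So the profile is admissible by the argument of Lemma \ref{lem:major}, and $\|\zeta^\Gamma\|\le C$.

\emph{Deviations of the major agent.} Let $\tilde J(\alpha)$ be the expression \eqref{eq:red}, evaluated under the finite population measure. The true cost differs from it through $p-p'$, $X^{(N)}-X$, $u^{(N)}-\bar u$, $\xi-X$ and $\kappa\cdot e$. By \eqref{eq:lin}, \eqref{eq:xi} and Assumption \ref{as:3},
\[
|J_0(\alpha)-\tilde J(\alpha)|\le CN^{-1/2}(1+\|\alpha\|).
\]
As $\tilde J(\alpha)\ge\frac12\|\alpha\|^2-C$, a profitable deviation has $\|\alpha\|\le C$. Now use \eqref{eq:star}, localization, and the inequality $\frac12|\alpha+\zeta|^2+\zeta\cdot e\ge-\frac12|e|^2-\alpha\cdot e$. They give
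\[
\tilde J(\alpha)\ge\E V^{\Gamma_0}_0-\tfrac12\|e\|^2-\|\alpha\|\,\|e\|,\qquad \tilde J(-\zeta^\Gamma)\le\E V^{\Gamma_0}_0+C\|e\|.
\]
The gain is therefore at most $CN^{-1/2}$.

\emph{Deviations of a minor agent.} Let agent $i$ play $(u^i+\Delta u,\pi+\Delta a)$, and let $\mb Q'$ be the resulting measure, with expectation $\E'$. Let $\mb Q$, with expectation $\E$, be the infinite population equilibrium measure on the same space. Put $\mathsf d^2=\E'[\int|\Delta u|^2dt+\int|\Delta a|^2d\nu]$. The relative entropy of $\mb Q'$ with respect to $\mb Q$ is
\begin{equation}\label{eq:H}
\mc H=\tfrac12\E'\int_0^T|e|^2dt\le C/N+C\mathsf d^2/N^2.
\end{equation}
Let $\mc J$ and $\mc J'$ be the random variables inside the expectation \eqref{eq:Ji} for the prescribed strategy and for the deviation. By Assumption \ref{as:4} and Gronwall's inequality, there is $c_1>0$ such that, pathwise,
\begin{equation}\label{eq:conv}
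\mc J'-\mc J\ge c_1\Big(\int|\Delta u|^2dt+\int|\Delta a|^2d\nu\Big)+\int\Delta u\cdot\Xi\,dt+2\int\Delta a\cdot(\pi-\mathbf 1_\Gamma)\,d\nu.
\end{equation}
Here $\Xi_t=Ru^i_t+D^\tp z^i_t+B^\tp\varphi_t$, computed for the prescribed strategy. By \eqref{eq:foc} it equals $B^\tp(\varphi_t-\E[\varphi_t\mid\mc F^i_t])$. Both $\Xi_t$ and $\pi_t-\mathbf 1_{\Gamma_t}$ thus have conditional mean zero given $\mc F^i_t$ under $\mb Q$.

By \eqref{eq:energy} and the energy inequality \cite{Kaz}, $\E[\exp(\int_t^T|\zeta^\Gamma|^2dr/C)\mid\mc G_t]\le2$. By \eqref{eq:X}, $\varphi_t$ is the sum of an $\mc F^i_t$-measurable term, a bounded term, and integrals over $[t,T]$ of bounded deterministic functions against $dZ$ and $dw^i$. Also $|\mc J|\le C(1+\sup_t|Z_t|^2+\sup_t|x^i_t-\bar x_t|^2)$. Consequently, for large $C$,
\[
\E\big[e^{|\Xi_t|^2/C}\mid\mc F^i_t\big]\le2,\qquad \E\,e^{|\mc J|/C}\le2.
\]

We use the weighted Pinsker inequalities \cite[Theorem 2.1]{BV}. For any two probability measures with relative entropy $\mc H$ and any random variable $\phi$, they give
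\begin{align*}
|\E'\phi-\E\phi|&\le\big(\tfrac32+\log\E e^{2|\phi|}\big)\big(\sqrt{\mc H}+\tfrac12\mc H\big),\\
|\E'\phi-\E\phi|^2&\le2\big(1+\log\E e^{|\phi|^2}\big)\mc H.
\end{align*}
The first yields $|\E'\mc J-\E\mc J|\le C(\sqrt{\mc H}+\mc H)$. Apply the second to the conditional laws given $\mc F^i_t$, and use the chain rule for entropy. This yields $\E'\big|\E'[\Xi_t\mid\mc F^i_t]\big|^2\le C\mc H$, and the same bound for $\pi_t-\mathbf 1_{\Gamma_t}$. Since the deviation is $\mc F^i$-adapted, \eqref{eq:conv} and \eqref{eq:H} give, for large $N$,
\[
\E'\mc J'\ge\E\mc J+c_1\mathsf d^2-C\mathsf d\sqrt{\mc H}-C(\sqrt{\mc H}+\mc H)\ge\E\mc J-CN^{-1/2}.
\]
Without a deviation $\mathsf d=0$, and the agent's cost is at most $\E\mc J+CN^{-1/2}$.
\end{proof}

\begin{remark}
In the setting of Part (ii), $\tilde h_1-\tilde h_2=\partial_\ell\Lambda\,(h_1-h_2)$ with $\partial_\ell\Lambda\ge0$. The equilibrium filter is thus a Wonham filter whose gain is multiplied by a nonnegative function of time and belief. The major agent can amplify or damp the information in the effective drift, but in a regular equilibrium it cannot reverse its meaning.
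\end{remark}

\section{Conclusions}\label{sec:conclusion}
When the major agent observes the latent chain, the population's filter and the major agent's control must be found together. For a quadratic control cost matched to the noise, adding the value function to the log-posterior removes the control from the forward equation. Given the minor agents' Riccati equation, this yields $O(N^{-1/2})$-Nash equilibria on any horizon. For costs affine in the physical states it yields exact mean field equilibria under \eqref{eq:G}. The regular equilibrium is unique for two regimes with distinct effective drifts, and need not be unique for three.

We have not proved exact existence without \eqref{eq:G} or for costs nonlinear in the states, and we have not excluded equilibria with unbounded forecasts. The method also does not cover a major agent who is as uninformed as the population but can still manipulate its filter, a problem studied with Gaussian learning in \cite{Cis}.

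\end{document}
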